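# Complexity analysis of a matrix-free Inexact Infeasible Interior Point method for Semidefinite Programming without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the total work of an inexact Interior Point method that accesses the constraints of a semidefinite program only through matrix-vector products. The analysis rests on a condition number $\Gamma$ which, unlike the classical one from linear programming, is bounded along the infeasible central path of every problem that has a primal-dual solution. Strict complementarity, nondegeneracy and strict feasibility are not needed. In exact arithmetic, after a standard scaling of the data, a multilevel preconditioner yields an $\varepsilon$-solution with $\ell\,(2\Gamma)^{O(\ln 2p)}\ln^2(3n/\varepsilon)$ products. Here $n$ is the order of the matrices, $\ell=O(n)$ bounds the speed of the path, and $p$ counts the dyadic scales in the spectrum of the scaling operator. For fixed, sufficiently large $\Gamma$, $p$ and $\ell$, every deterministic algorithm needs $\Omega(\ln^2(1/\varepsilon))$ products in the worst case.

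**Key words.** Inexact interior point; Semidefinite programming; Preconditioning; Degeneracy; Matrix-vector complexity.

## 1. Introduction

We study the Semidefinite Program (SDP)

$$\min_{X\in\mathcal S^n}\ C\bullet X\qquad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0,\tag{1.1}$$

where $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and the symmetric matrices $A_i$ are linearly independent. A triplet $(X,y,S)$ has residuals

$$r_p=b-\mathcal AX,\qquad R_d=C-\mathcal A^Ty-S .$$

We call it an *$\varepsilon$-solution* if

$$X,S\succeq0,\qquad \|r_p\|\le\varepsilon,\qquad\|R_d\|_F\le\varepsilon,\qquad X\bullet S\le\varepsilon,\tag{1.2}$$

and a *solution* if (1.2) holds with $\varepsilon=0$.

Each step of an Interior Point method solves a Schur complement equation $M\Delta y=d$ of order $m$. Since $m$ can be of order $n^2$, it is attractive to solve this equation iteratively, without forming $M$. Bellavia and Pieraccini [3] proved that a residual proportional to $X\bullet S$ preserves global convergence when the iterates are bounded. Zhou and Toh [25] obtained a polynomial iteration bound with a tighter residual. These results count outer iterations. They leave open the cost of the inner ones, and the condition number of $M$ can grow like $\mu^{-2}$ as $\mu=X\bullet S/n$ tends to zero.

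Several remedies are known for regular problems. The preconditioners of Toh and Kojima [21] and of Zhang and Lavaei [24] use the splitting of the scaling matrix into two clusters that comes with strict complementarity. Toh [20] obtains a well conditioned system under nondegeneracy as well. Chiu and Zhang [7] replace nondegeneracy with injectivity of $\mathcal A$ on a tangent space. Their reformulation is related to the layered least squares method of [5]. Vladu [22] needs no such regularity, but maintains an explicit preconditioner of order $m$. For first-order methods, linear convergence has been proved under strict complementarity or primal-dual nondegeneracy [8, 9, 10].

Without regularity, the spectrum of $M$ may split into many clusters. With $r$ well separated clusters, a deterministic method that only multiplies by $M$ pays, in high dimension, a product of $r-1$ logarithmic factors for each digit of accuracy. Kelner et al. [11] prove both the upper and the lower bound.

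We prove three results.

First, we introduce a *splitting constant* $\Gamma$ and construct a matrix-free preconditioner that reduces the condition number of the Schur complement to at most $8$. For given $\Gamma$ and a given number $p$ of scales, its cost contains a single logarithm of the condition number of the scaling (Theorem 4.1).

Second, $\Gamma$ is bounded for every SDP on the set of points defined by the centrality conditions and the boundedness assumption of [3] (Theorem 4.2). This is a semidefinite substitute for the theorem of Dikin, Stewart and Todd, whose literal extension fails even on the central path.

Third, every problem that has a solution can, after scaling, be solved to accuracy $\varepsilon$ with

$$\ell\,(2\Gamma)^{O(\ln 2p)}\ln^2(3n/\varepsilon)\tag{1.3}$$

products with $\mathcal A$ and $\mathcal A^T$, where $\ell\le28n$ (Theorem 4.3). The exponent $2$ is optimal among deterministic algorithms on each class with fixed, sufficiently large $\Gamma$, $p$, $\ell$ (Theorem 4.4).

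The bound (1.3) should be read as a uniform bound over such classes. For a single problem one could always form $M$ with $O(m)$ products and store its $m^2$ entries. In (1.3) the hidden constant is absolute, $m$ does not appear, and the storage is $O(n^2+m\ln 2p)$. The value of $\Gamma$ depends on the data and can be large. All results assume exact arithmetic.

Some of our tools come from elsewhere. The splitting constant is a quantitative form of the $K$-closedness of interpolation theory [15]. The preconditioner uses the auxiliary space principle [23] and the polynomial stabilization of multilevel methods [1]. Puiseux expansions of central paths were studied in [2, 13]. The outer iteration is a variant of known infeasible path-following methods [12, 16]. The lower bound combines Nemirovsky's resisting oracle [14] with a two-cluster polynomial estimate of the kind proved in [11].

Section 2 defines the parameters. Section 3 describes the preconditioner and the method, and section 4 analyzes them. Section 5 deals with implementation. The Appendix states the known results that we use.

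**Notation.** The space $\mathcal S^n$ of symmetric matrices has inner product $U\bullet V=\mathrm{tr}(UV)$ and norm $\|\cdot\|_F$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or linear map. For a symmetric positive definite (s.p.d.) operator $W$, we write $\|z\|_W^2=\langle z,Wz\rangle$, and $\kappa(W)$ is its condition number. A *product* is one application of $\mathcal A$ or $\mathcal A^T$. Throughout, the constraints are scaled so that $\|\mathcal A\|\le1$.

## 2. Preliminary discussion

A Schur complement has the form $M=\mathcal AW\mathcal A^T$, where $W$ is an s.p.d. operator on $\mathcal S^n$. The HRVW/KSH/M direction used in [3] corresponds to

$$W_{X,S}Z=\tfrac12(XZS^{-1}+S^{-1}ZX).$$

If $X=\mu S^{-1}$, this is $\mu W_S$, where $W_SZ=S^{-1}ZS^{-1}$. Note that $\|Z\|_{W_S}=\|S^{-1/2}ZS^{-1/2}\|_F$.

For $\gamma\in(0,1]$ and $\omega>0$, let $\mathcal N(\gamma,\omega)$ be the set of triplets with $X,S\succ0$ and

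$$\lambda_{\min}(XS)\ge\gamma\mu,\qquad \|r_p\|,\ \|R_d\|_F\le\omega\mu,\qquad\|X\|,\ \|S\|\le\omega,\tag{2.1}$$

where $\mu=X\bullet S/n$. Under the hypotheses of [3, Theorem 4.2], all iterates of the method of [3] lie in one such set. On it,

$$\gamma\mu S^{-1}\preceq X\preceq n\mu S^{-1},\qquad X,S\succeq(\gamma\mu/\omega)I,\qquad\mu\le\omega^2.\tag{2.2}$$

Expanding $(X-X')\bullet(S-S')$ shows that any two triplets satisfy

$$X\bullet S'+X'\bullet S=X\bullet S+X'\bullet S'-(r_p-r_p')^T(y-y')+(X-X')\bullet(R_d-R_d').\tag{2.3}$$

For an s.p.d. operator $W$ on a Euclidean space and $t>0$, let $W{:}t=(W^{-1}+t^{-1}I)^{-1}$. Then

$$\|z\|^2_{W:t}=\min_u\ \big\{\|u\|_W^2+t\langle z-u,z-u\rangle\big\}.\tag{2.4}$$

Thus $W{:}t$ is monotone in $W$ and in $t$, and $(\alpha W){:}(\alpha t)=\alpha(W{:}t)$. If $\min(W,t)$ is obtained by replacing each eigenvalue $w$ of $W$ with $\min(w,t)$, then

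$$W{:}t\preceq\min(W,t)\preceq2(W{:}t).$$

**Definition 2.1.** The *splitting constant* $\Gamma(W)$ is the least $\Gamma>0$ such that

$$(\mathcal AW\mathcal A^T){:}t\ \preceq\ \Gamma^2\,\mathcal A(W{:}t)\mathcal A^T\qquad\text{for all }t>0.\tag{2.5}$$

The *number of scales* $p(W)$ is the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain an eigenvalue of $W$.

Inequality (2.5) compares a truncation of the spectrum of $M$, which is expensive, with a truncation of the spectrum of $W$, which is cheap. Dividing it by $t$ and letting $t\to0$ gives

$$\mathcal A\mathcal A^T\succeq\Gamma(W)^{-2}I,\qquad\text{hence}\quad\Gamma(W)\ge1.\tag{2.6}$$

**Lemma 2.1.** *Let $W,W'$ be s.p.d., with Schur complements $M,M'$.*

*(a) If $\alpha W'\preceq W\preceq\beta W'$ with $\alpha>0$, then $\Gamma(W)^2\le(\beta/\alpha)\Gamma(W')^2$.*

*(b) $\Gamma(W)\le\chi(W):=\|M^{-1}\mathcal AW\|$.*

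*(c) If $W=\mathcal T^TW'\mathcal T$ and $\mathcal T\mathcal A^T=\mathcal A^T\mathcal R$ for invertible maps $\mathcal T,\mathcal R$, then $\Gamma(W)\le\max\{1,\|\mathcal T\|\|\mathcal R^{-1}\|\}\,\Gamma(W')$.*

*Proof.* Write $\Gamma'=\Gamma(W')$. For (a), we have

$$M{:}t\preceq\beta\big(M'{:}\tfrac t\beta\big)\preceq\beta\Gamma'^2\mathcal A\big(W'{:}\tfrac t\beta\big)\mathcal A^T,\qquad W'{:}\tfrac t\beta\preceq\tfrac W\alpha{:}\tfrac t\alpha=\tfrac1\alpha(W{:}t).$$

For (b), let $\mathcal G=M^{-1}\mathcal AW$. Then $\mathcal G\mathcal A^T=I$, so $\chi\ge1$. Since $\mathcal A^T\mathcal G$ is a $W$-orthogonal projection, $\|\mathcal GU\|_M\le\|U\|_W$. Inserting $u=\mathcal GU$ in (2.4) gives

$$\|y\|^2_{M:t}\le\|U\|_W^2+t\chi^2\|\mathcal A^Ty-U\|_F^2 .$$

Minimizing over $U$ proves the claim.

For (c), we have $M=\mathcal R^TM'\mathcal R$. With $t'=t\|\mathcal R^{-1}\|^2$ and $t''=t'\|\mathcal T\|^2$, formula (2.4) gives

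$$\|y\|_{M:t}\le\|\mathcal Ry\|_{M':t'}\le\Gamma'\|\mathcal T\mathcal A^Ty\|_{W':t'}\le\Gamma'\|\mathcal A^Ty\|_{W:t''}.$$

Finally, $W{:}t''\preceq\max\{1,t''/t\}(W{:}t)$. □

The number $\chi(W)$ measures how much a residual in the Schur complement equation is amplified in $\Delta X$. In linear programming it is bounded over all scalings (Theorem 6.1). In SDP it need not be bounded even on the central path.

**Example 2.1.** Minimize $y_3-\xi y_1$ subject to

$$S=(y_1)\oplus\begin{pmatrix}1&y_1\\y_1&y_2\end{pmatrix}\oplus\begin{pmatrix}1&y_2\\y_2&y_3\end{pmatrix}\succeq0 .$$

On the feasible central path, $y_1=\mu^{1/4}z_1$, $y_2=\mu^{1/2}z_2$ and $y_3=y_2^2+\mu$, where $z$ minimizes

$$z_2^2-\xi\mu^{-3/4}z_1-\ln z_1-\ln(z_2-z_1^2).$$

The mixed second derivative of this function is nonzero. Hence, at $\xi=0$, the derivative $\partial y_2/\partial\xi$ is a nonzero constant times $\mu^{-1/4}$. Now $-y_2$ is an entry of $X=\mu S^{-1}$, and $\partial X/\partial b=W_S\mathcal A^T(\mathcal AW_S\mathcal A^T)^{-1}$. So for the problem with $\xi=0$, $\chi(W_S)$ grows at least like $\mu^{-1/4}$.

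To define the path that our method follows, we make the following assumption.

**N.** We have $\|C\|\le2$, and there is a solution with $\|X^*\|,\|S^*\|\le2$.

Any problem with a solution satisfies N once $b$ and $C$ are divided by a sufficiently large $\rho$. This amounts to the usual choice $X_0=S_0=\rho I$. For $\mu\in(0,1]$ consider

$$\mathcal AX=b_\mu:=(1-\mu)b+\mu\mathcal AI,\qquad\mathcal A^Ty+S=C_\mu:=(1-\mu)C+\mu I,\qquad XS=\mu I.\tag{2.7}$$

The triplet $(1-\mu)(X^*,y^*,S^*)+\mu(I,0,I)$ is strictly feasible for the linear equations. Therefore (2.7) has a unique solution $(X(\mu),y(\mu),S(\mu))$ with $X,S\succ0$ [19]. It is smooth in $\mu$ by the implicit function theorem, and equals $(I,0,I)$ at $\mu=1$. With $W(\mu)=W_{S(\mu)}$ and suprema over $\mu\in(0,1]$, set

$$\Gamma_*=\sup\Gamma(W(\mu)),\qquad p_*=\sup p(W(\mu)),$$

$$\ell_*=\sup\ \mu\Big(\big\|\tfrac{d}{d\mu}S(\mu)\big\|_{W(\mu)}+\|I-C\|_{W(\mu)}\Big).$$

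For $\Gamma,p,\ell\ge1$, the class $\mathcal P(\Gamma,p,\ell)$ consists of the problems, of any dimensions, that satisfy N and have $\Gamma_*\le\Gamma$, $p_*\le p$ and $\ell_*\le\ell$.

These parameters are invariant under orthogonal changes of basis in $\mathbb R^n$ and $\mathbb R^m$. For a direct sum of problems both sides of (2.5) are block diagonal, so $\Gamma_*$ is the maximum of its values on the summands. In particular, a large $m$ does not force $\Gamma_*$ to be large.

## 3. Inexact search directions

We first describe the preconditioner. Its inputs are an s.p.d. operator $W$ and a number $\Gamma\ge\Gamma(W)$. Set

$$G=2\Gamma^2,\qquad\nu=\lceil35G^2\ln(12G)\rceil .$$

Round each eigenvalue of $W$ down to a power of two, and call the result $\hat W$. Let $t_1<\dots<t_p$ be the distinct eigenvalues of $\hat W$, so that $p=p(W)$, and put $t_0=t_1/G$. Define

$$M_t=\mathcal A\min(\hat W,t)\mathcal A^T,\qquad M_{s,t}=M_t+sI .$$

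To an interval $[s,t]=[t_a,t_b]$, $a<b$, we attach two linear maps on $\mathbb R^m$. The map $B_{s,t}$ approximates $M_{s,t}^{-1}$. The map $F_{s,t}$ replaces a vector that is small in the norm of $M_s$ with a nearby vector that is small in the norm of $M_t$. Neither is stored as a matrix.

**Multilevel Procedure** (definition of $B_{s,t}$ and $F_{s,t}$)

1. If $b=a+1$, set $j=\lceil4G\ln(t/s)\rceil$ and
$$\tilde F=\Big(I-\frac{M_t}t\Big)^j,\qquad\tilde B=\frac1{7G}\Big[\frac1t\sum_{i=0}^{j-1}\Big(I-\frac{M_t}t\Big)^i+\frac1s\tilde F\Big].$$
2. If $b>a+1$, set $r=t_{\lfloor(a+b)/2\rfloor}$ and
$$\tilde F=F_{r,t}F_{s,r},\qquad\tilde B=\frac1{5G}\big[B_{r,t}+F_{r,t}B_{s,r}F_{r,t}^T\big].$$
3. In both cases, set
$$B_{s,t}=\sum_{i=0}^{\nu-1}(I-\tilde BM_{s,t})^i\tilde B,\qquad F_{s,t}=\tilde F+B_{s,t}(sI-M_{s,t}\tilde F).$$

The preconditioner is $P=\frac12B_{t_0,t_p}$.

Now suppose that $S=C_\mu-\mathcal A^Ty\succ0$, and let $\mu_+<\mu$. We take the HRVW/KSH/M step from $(\mu_+S^{-1},y,S)$ towards the point of (2.7) with parameter $\mu_+$. Its Schur complement equation is $M\Delta y=d$, where

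$$M=\mathcal AW_S\mathcal A^T,\qquad d=\frac{b_{\mu_+}}{\mu_+}-\mathcal AS^{-1}+(\mu_+-\mu)\mathcal AW_S(I-C).\tag{3.1}$$

Given an approximate solution $\Delta y$, put

$$y_+=y+\Delta y,\qquad S_+=C_{\mu_+}-\mathcal A^Ty_+,\qquad X_+=\mu_+(2S^{-1}-S^{-1}S_+S^{-1}).\tag{3.2}$$

As in [3], the error affects only the primal equation:

$$\mathcal AX_+-b_{\mu_+}=\mu_+(M\Delta y-d).\tag{3.3}$$

**MF-IIP Method** (Matrix-Free Inexact Interior Point Method)

0. Given $\varepsilon\in(0,1)$, $\Gamma\ge\Gamma_*$ and $\ell\ge\max\{1,\ell_*\}$, set $\mu=1$, $y=0$, $S=I$.
1. While $\mu>\varepsilon/(3n)$:
   - 1.1. Set $\mu_+=\mu e^{-1/(10\ell)}$. Set $\eta=1/20$ if $\mu_+>\varepsilon/(3n)$, and $\eta=\varepsilon/(20n)$ otherwise.
   - 1.2. Let $P$ be the preconditioner with inputs $W_S$ and $2\Gamma$. Starting from $\Delta y=0$, perform $\lceil8\ln(1/\eta)\rceil$ updates $\Delta y\leftarrow\Delta y+P(d-M\Delta y)$.
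   - 1.3. Compute (3.2) and set $(X,y,S,\mu)=(X_+,y_+,S_+,\mu_+)$.
2. Return $(X,y,S)$.

The forcing term $\eta$ refers to the energy norm. It is an absolute constant at every iteration except the last.

## 4. Convergence

We analyze the preconditioner first. We then prove that the splitting constant is bounded, count the products used by the MF-IIP Method, and establish the lower bound.

### 4.1. Convergence of the inner iteration

Since $\hat W\preceq W\preceq2\hat W$, Lemma 2.1(a) gives $\Gamma(\hat W)^2\le G$. The matrix $M_t$ increases with $t$ up to $\hat M=\mathcal A\hat W\mathcal A^T$. Hence, for all $s,t>0$,

$$M_t\preceq tI,\qquad M_t{:}s\preceq\hat M{:}s\preceq GM_s.\tag{4.1}$$

Let

$$\Phi_{s,t}(z;y)=\|z\|^2_{M_t}+s\|z-y\|^2 .$$

We will show by induction that $B_{s,t}$ is symmetric and that

$$\tfrac12M_{s,t}^{-1}\preceq B_{s,t}\preceq M_{s,t}^{-1},\qquad\Phi_{s,t}(F_{s,t}y;y)\le2G\|y\|^2_{M_s}\quad\text{for all }y.\tag{4.2}$$

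Steps 1 and 2 will provide a symmetric $\tilde B$ and the weaker estimates

$$\frac1{70G^2}M_{s,t}^{-1}\preceq\tilde B\preceq M_{s,t}^{-1},\qquad\Phi_{s,t}(\tilde Fy;y)\le12G^2\|y\|^2_{M_s}\quad\text{for all }y.\tag{4.3}$$

**Lemma 4.1.** *The maps defined in step 1 satisfy (4.3).*

*Proof.* The operator $\hat W$ has no eigenvalue in $(s,t)$. So for $0<r\le t$,

$$\min(\hat W,r)\preceq sI+(r/t)\min(\hat W,t).$$

By (4.1), this gives $M_t{:}r\preceq G(sI+(r/t)M_t)$. Let $\lambda\in(0,t]$ be an eigenvalue of $M_t$, and take $r=\lambda$. We obtain $\lambda/2\le G(s+\lambda^2/t)$, and therefore

$$\lambda\le4Gs\qquad\text{or}\qquad\lambda\ge t/(4G).$$

Put $f=(1-\lambda/t)^j\in[0,1]$. In the second case $f\le e^{-j/(4G)}\le s/t$. Further, $1-f\le j\lambda/t$. Since $t/s\ge2$ and $G\ge2$, we also have $js/t\le4G/e+1/2\le2G$. Thus, in both cases,

$$f\lambda\le4Gs,\qquad(1-f)s\le2G\lambda.\tag{4.4}$$

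The eigenvalue of $7G\tilde BM_{s,t}$ corresponding to $\lambda$ is

$$\Big(\frac{1-f}\lambda+\frac fs\Big)(\lambda+s)=1+\frac{(1-f)s}\lambda+\frac{f\lambda}s\in[1,7G].$$

This proves the bounds on $\tilde B$. By (4.4),

$$\lambda f^2+s(1-f)^2\le6G\min(\lambda,s)\le12G\frac{\lambda s}{\lambda+s}.$$

Hence $\Phi_{s,t}(\tilde Fy;y)\le12G\|y\|^2_{M_t:s}$, and (4.1) completes the proof. □

**Lemma 4.2.** *If (4.2) holds for $[s,r]$ and $[r,t]$, the maps defined in step 2 satisfy (4.3).*

*Proof.* Write $F=F_{r,t}$ and $\bar B=M_{r,t}^{-1}+FM_{s,r}^{-1}F^T$. Then $\frac12\bar B\preceq5G\tilde B\preceq\bar B$. The formula for a least norm solution gives

$$\|z\|^2_{\bar B^{-1}}=\min\big\{\|v\|^2_{M_{r,t}}+\|y\|^2_{M_{s,r}}:\ z=v+Fy\big\}.\tag{4.5}$$

For all $v$ and $y$ we have $\|v\|_{M_{s,t}}\le\|v\|_{M_{r,t}}$ and

$$\|Fy\|^2_{M_{s,t}}\le\|Fy\|^2_{M_t}+2r\|Fy-y\|^2+2s\|y\|^2\le4G\|y\|^2_{M_{s,r}}.$$

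By the Cauchy–Schwarz inequality, $\|z\|^2_{M_{s,t}}\le(1+4G)\|z\|^2_{\bar B^{-1}}$. Thus $\bar B\preceq5GM_{s,t}^{-1}$.

Conversely, take $y=z$ and $v=z-Fz$ in (4.5). Then

$$\|v\|^2_{M_{r,t}}\le2\|z\|^2_{M_t}+2\Phi_{r,t}(Fz;z)\le(2+4G)\|z\|^2_{M_t}.$$

So $\|z\|^2_{\bar B^{-1}}\le7G\|z\|^2_{M_{s,t}}$. The bounds on $\tilde B$ follow.

Finally, let $x=F_{s,r}y$, so that $\tilde Fy=Fx$. Then

$$\begin{aligned}\Phi_{s,t}(Fx;y)&\le2\Phi_{r,t}(Fx;x)+2s\|x-y\|^2\\&\le4G\,\Phi_{s,r}(x;y)\le8G^2\|y\|^2_{M_s}.\qquad\square\end{aligned}$$

Step 3 restores the original constants, so the losses do not accumulate from one level to the next.

**Lemma 4.3.** *If (4.3) holds, the maps defined in step 3 satisfy (4.2).*

*Proof.* The matrix $R=(I-\tilde BM_{s,t})^\nu$ is self-adjoint in the inner product of $M_{s,t}$. Its eigenvalues lie between $0$ and

$$e^{-\nu/(70G^2)}\le(12G)^{-1/2}\le\tfrac12 .$$

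Since $B_{s,t}=(I-R)M_{s,t}^{-1}$, the matrix $B_{s,t}$ is symmetric and satisfies (4.2).

The minimizer of $\Phi_{s,t}(\cdot\,;y)$ is $z^*=sM_{s,t}^{-1}y$. By (2.4),

$$\Phi_{s,t}(z;y)=\|y\|^2_{M_t:s}+\|z-z^*\|^2_{M_{s,t}}.$$

Moreover, $F_{s,t}y-z^*=R(\tilde Fy-z^*)$. Using (4.1), we get

$$\Phi_{s,t}(F_{s,t}y;y)\le G\|y\|^2_{M_s}+\frac1{12G}\Phi_{s,t}(\tilde Fy;y)\le2G\|y\|^2_{M_s}.\qquad\square$$

**Theorem 4.1.** *Let $W$ be s.p.d., $M=\mathcal AW\mathcal A^T$, $p=p(W)$ and $\Gamma\ge\Gamma(W)$. The preconditioner $P$ is symmetric and satisfies*

$$\tfrac18M^{-1}\preceq P\preceq M^{-1}.$$

*It can be applied to a vector with at most*

$$(5\Gamma)^{8+5\lceil\log_2p\rceil}\,\ln(2\kappa(W))\tag{4.6}$$

*multiplications by matrices $M_t$, storing $O(\ln2p)$ vectors of length $m$.*

*Proof.* Lemmas 4.1–4.3 give (4.2) for $[t_0,t_p]$. By (2.6), $\hat M\succeq t_1\mathcal A\mathcal A^T\succeq t_0I$. Hence

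$$\tfrac12M\preceq\hat M\preceq M_{t_0,t_p}\preceq2\hat M\preceq2M,$$

which proves the bounds on $P$.

Let $T_{s,t}$ be the largest number of multiplications needed to apply $B_{s,t}$, $F_{s,t}$ or $F_{s,t}^T$. Note that

$$F_{s,t}^T=\tilde F^T(I-M_{s,t}B_{s,t})+sB_{s,t}.$$

So each of the three maps needs at most $\nu$ applications of $\tilde B$, $\nu+1$ of $M_{s,t}$, and one of $\tilde F$ or $\tilde F^T$. This gives $T_{s,t}\le4\nu j$ in the case of step 1, and $T_{s,t}\le4\nu(T_{s,r}+T_{r,t})$ in the case of step 2.

The recursion has depth $\lceil\log_2p\rceil$. The numbers $j$ of the $p$ shortest intervals sum to at most $5G\ln(t_p/t_0)$, and $t_p/t_0\le2G\kappa(W)$. Therefore

$$T_{t_0,t_p}\le(4\nu)^{1+\lceil\log_2p\rceil}\cdot5G\ln(2G\kappa(W)).$$

Now (4.6) follows from $4\nu\le(5\Gamma)^5$ and $5G\ln(2G\kappa)\le(5\Gamma)^3\ln(2\kappa)$. Each level of the recursion stores a bounded number of vectors. □

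### 4.2. Boundedness of the splitting constant

Fix the data and a set $\mathcal N=\mathcal N(\gamma,\omega)$. Assumption N is not used in this subsection, and constants may depend on the data, $\gamma$ and $\omega$.

**Lemma 4.4.** *There is a constant $c_1$ such that any two points of $\mathcal N$ satisfy*

$$X\preceq c_1\frac{\mu+\mu'}{\mu'}X'.$$

*Proof.* The matrices $X$, $S$ and $R_d$ are bounded on $\mathcal N$. So is $y$, because $\mathcal A^T$ is injective. By (2.1) and (2.3), $X\bullet S'\le c(\mu+\mu')$ for some constant $c$. Then (2.2) gives

$$X\preceq(X\bullet S')(S')^{-1}\preceq\frac{c(\mu+\mu')}{\gamma\mu'}X'.\qquad\square$$

The eigenvectors of $X$ move with $\mu$. The next result shows that, up to constant factors in the semidefinite order, they can be replaced by a fixed basis.

**Proposition 4.1.** *There are an orthonormal basis $u_1,\dots,u_n$ of $\mathbb R^n$, rational numbers $q_i\in[0,1]$ and a constant $c_2$ such that every point of $\mathcal N$ satisfies*

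$$c_2^{-1}D(\mu)\preceq X\preceq c_2D(\mu),\qquad D(\mu)=\sum_{i=1}^n\mu^{q_i}u_iu_i^T.\tag{4.7}$$

*Proof.* By (2.2), for any basis and exponents, (4.7) holds with a suitable constant on the points with $\mu$ bounded away from zero. We may therefore assume that $\mu$ takes arbitrarily small values on $\mathcal N$, and consider only small $\mu$.

The set $\mathcal N$ is semialgebraic. By Theorem 6.2 we can choose, semialgebraically in $\mu$, one point of $\mathcal N$ for each small $\mu$. Call its first component $X_\mu$. By Lemma 4.4 with $\mu'=\mu$, it suffices to prove (4.7) for $X_\mu$.

For a fixed vector $v\ne0$, Theorem 6.2 and (2.2) show that $v^TX_\mu v$ is asymptotic to a positive multiple of $\mu^{q(v)}$, with $q(v)\in[0,1]$ rational. The sets

$$V_q=\{v:\ v^TX_\mu v=O(\mu^q)\}$$

form a chain of linear subspaces. Choose an orthonormal basis $\{u_i\}$ such that each $V_q$ is spanned by some of its vectors, and put $q_i=q(u_i)$. Then

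$$\mathrm{tr}(D(\mu)^{-1}X_\mu)=\sum_i\mu^{-q_i}u_i^TX_\mu u_i=O(1),$$

which gives the upper bound in (4.7). Also, a vector $v\ne0$ is a combination of those $u_i$ with $q_i\ge q(v)$. Hence

$$\|v\|_{D(\mu)}=O(\|v\|_{X_\mu})\qquad\text{for each fixed }v.\tag{4.8}$$

The lower bound requires the same estimate for vectors that depend on $\mu$. Let $v(\mu)$ be a column of $X_\mu^{-1/2}$, so that $\|v(\mu)\|_{X_\mu}=1$. This vector is semialgebraic in $\mu$. By Theorem 6.2,

$$v(\mu)=w(\mu)+O(1),\qquad w(\mu)=\sum_{l=1}^r\mu^{a_l}v_l,$$

with fixed vectors $v_l$ and distinct negative exponents $a_l$. The sum may be empty. Since $X_\mu$ is bounded, $\|w(\mu)\|_{X_\mu}=O(1)$.

Lemma 4.4 gives $X_\mu\preceq c_1(2^j+1)X_{2^{-j}\mu}$. Consequently,

$$\Big\|\sum_{l=1}^r(2^{-a_l})^j\mu^{a_l}v_l\Big\|_{X_\mu}=\|w(2^{-j}\mu)\|_{X_\mu}=O(1),\qquad j=0,\dots,r-1 .$$

The coefficients $(2^{-a_l})^j$ form an invertible Vandermonde matrix that does not depend on $\mu$. Inverting it gives $\mu^{a_l}\|v_l\|_{X_\mu}=O(1)$ for each $l$ separately.

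We can now apply (4.8) to each $v_l$, and obtain $\mu^{a_l}\|v_l\|_{D(\mu)}=O(1)$. Since $D(\mu)$ is bounded, it follows that $\|v(\mu)\|_{D(\mu)}=O(1)$. Summing the squares over the columns gives $\mathrm{tr}(X_\mu^{-1}D(\mu))=O(1)$, which proves the lower bound. □

**Theorem 4.2.** *For every SDP (1.1) and all $\gamma\in(0,1]$, $\omega>0$, there is a finite $\bar\Gamma$ such that $\Gamma(W_S)\le\bar\Gamma$ at all points of $\mathcal N(\gamma,\omega)$.*

*Proof.* Let $W'_\mu Z=\mu^{-2}D(\mu)ZD(\mu)$. By (2.2) and (4.7),

$$(nc_2)^{-2}W'_\mu\preceq W_S\preceq(c_2/\gamma)^2W'_\mu .$$

All the operators $W'_\mu$ are diagonal in one orthonormal basis of $\mathcal S^n$, obtained by normalizing the matrices $u_iu_j^T+u_ju_i^T$, $i\le j$. By Theorem 6.1, $\chi(W'_\mu)$ is bounded. The claim follows from Lemma 2.1(a) and (b). □

**Corollary 4.1.** *At each point of $\mathcal N(\gamma,\omega)$, the preconditioner with inputs $W_S$ and $\bar\Gamma$ reduces the condition number of $\mathcal AW_{X,S}\mathcal A^T$ to at most $8n/\gamma$. Its cost is bounded by (4.6) with $\Gamma=\bar\Gamma$ and $\kappa(W_S)\le\omega^4/(\gamma\mu)^2$.*

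*Proof.* By (2.2), $\gamma\mu W_S\preceq W_{X,S}\preceq n\mu W_S$ and $\kappa(S)\le\omega^2/(\gamma\mu)$. Apply Theorem 4.1. □

The corollary covers every linear system generated by the method of [3], under the boundedness assumption made there.

### 4.3. Convergence of the MF-IIP Method

Along the path (2.7), boundedness follows from the existence of a solution.

**Proposition 4.2.** *Under assumption N,*

$$\mathrm{tr}X(\mu)+\mathrm{tr}S(\mu)\le3n,\qquad\Gamma_*<\infty,\qquad p_*\le\frac{n(n+1)}2,\qquad\ell_*\le28n .$$

*Proof.* We omit the argument $\mu$. The triplet $(X',y',S')=(1-\mu)(X^*,y^*,S^*)+\mu(I,0,I)$ has the same residuals as $(X,y,S)$. Since $X^*S^*=0$, we have $X^*+S^*\preceq2I$, and so $X'\bullet S'\le2n\mu$. By (2.3),

$$\mu(\mathrm{tr}X+\mathrm{tr}S)\le X\bullet S'+X'\bullet S\le3n\mu .$$

The residuals are $\mu\mathcal A(X^*-I)$ and $\mu(C-I)$. Their norms are at most $\sqrt n\,\mu$ and $3\sqrt n\,\mu$. Thus the path lies in $\mathcal N(1,3n)$, and Theorem 4.2 gives $\Gamma_*<\infty$. The bound on $p_*$ is the dimension of $\mathcal S^n$.

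Let a dot denote $\mu\,d/d\mu$, and set

$$U=\mu^{-1}S^{1/2}\dot XS^{1/2},\qquad V=S^{-1/2}\dot SS^{-1/2},$$

$$E_p=S^{1/2}(I-X^*)S^{1/2},\qquad E_d=X^{1/2}(I-C)X^{1/2}.$$

Differentiating (2.7) gives $U+V=I$. It also shows that $\dot X-\mu(I-X^*)$ lies in the kernel of $\mathcal A$, and that $\dot S-\mu(I-C)$ lies in the range of $\mathcal A^T$. Hence $U-E_p$ and $V-E_d$ are orthogonal, and $\|V-E_d\|_F\le\|I-E_p-E_d\|_F$.

We have $\|E_p\|_F\le\mathrm{tr}S$ and $\|E_d\|_F\le3\,\mathrm{tr}X$. The quantity that defines $\ell_*$ is therefore

$$\|V\|_F+\|E_d\|_F\le\sqrt n+\mathrm{tr}S+9\,\mathrm{tr}X\le28n.\qquad\square$$

We measure proximity to the path with the distance of Lemma 6.1.

**Proposition 4.3.** *Assume N and $\ell\ge\max\{1,\ell_*\}$. Let $S=C_\mu-\mathcal A^Ty\succ0$ satisfy $\mathrm{dist}(S,S(\mu))\le1/10$, and let $\mu_+=\mu e^{-1/(10\ell)}$. Suppose that*

$$\|\Delta y-M^{-1}d\|_M\le\eta\|M^{-1}d\|_M,\qquad\eta\le1/20 .$$

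*Then the point (3.2) satisfies $X_+,S_+\succ0$ and*

$$\mathrm{dist}(S_+,S(\mu_+))\le\tfrac1{10},\qquad X_+\bullet S_+\le n\mu_+,\qquad\|\mathcal AX_+-b_{\mu_+}\|\le2n\eta .$$

*Proof.* The arc of the path between $\mu_+$ and $\mu$ has length at most $1/10$. So $Z=S^{-1/2}S(\mu_+)S^{-1/2}$ satisfies $\|\ln Z\|_F\le1/5$. This gives

$$\|Z-I\|_F\le0.222,\qquad\|Z+Z^{-1}-2I\|_F\le0.041 .$$

Put $\hat S=S^{-1/2}S_+S^{-1/2}$ and $\hat X=\mu_+^{-1}S^{1/2}X_+S^{1/2}=2I-\hat S$. Let $\hat S^e$ and $\hat X^e$ be their values for the exact step $\Delta y=M^{-1}d$.

The exact step satisfies both linear equations of (2.7) at $\mu_+$. Hence $\hat X^e-Z^{-1}$ is orthogonal to $\hat S^e-Z$. Their sum is $2I-Z-Z^{-1}$, so

$$\|\hat S^e-Z\|_F\le0.041 .$$

Next, $\mathcal A^T\Delta y=S-S_++(\mu_+-\mu)(I-C)$ and $\|I-C\|_{W_S}\le e^{0.1}\ell/\mu$. Applying this to the exact step gives

$$\|M^{-1}d\|_M\le\|\hat S^e-I\|_F+\frac{\mu-\mu_+}\mu\,e^{0.1}\ell\le0.263+0.111<0.4 .$$

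Therefore $\|\hat S-\hat S^e\|_F=\|\Delta y-M^{-1}d\|_M\le0.4\eta\le0.02$, and $\|\hat S-Z\|_F\le0.061$.

It follows that $\|\hat S-I\|<1$, so $\hat S$ and $\hat X$ are positive definite. Also,

$$\|Z^{-1/2}\hat SZ^{-1/2}-I\|_F\le0.061\,e^{0.2}\le0.075,$$

which gives $\mathrm{dist}(\hat S,Z)\le0.075/0.925<1/10$. For the gap,

$$X_+\bullet S_+=\mu_+\mathrm{tr}\big(I-(\hat S-I)^2\big)\le n\mu_+ .$$

Finally, Proposition 4.2 gives $\|M\|^{1/2}\le\|S^{-1}\|\le3ne^{0.1}/\mu$. By (3.3),

$$\|\mathcal AX_+-b_{\mu_+}\|\le0.4\,\eta\,\mu_+\|M\|^{1/2}\le2n\eta.\qquad\square$$

**Theorem 4.3.** *Every problem satisfying N belongs to $\mathcal P(\Gamma,p,28n)$ for some finite $\Gamma$ and $p$.*

*Let $\varepsilon\in(0,1)$ and $L=\ln(3n/\varepsilon)$. On any problem of $\mathcal P(\Gamma,p,\ell)$, the MF-IIP Method returns an $\varepsilon$-solution after $\lceil10\ell L\rceil$ iterations and at most*

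$$\ell\,(2\Gamma)^{c\ln(2\min\{p,L\})}\,L^2\tag{4.9}$$

*products, where $c$ is an absolute constant.*

*Proof.* The first statement is Proposition 4.2.

We show by induction that $\mathrm{dist}(S,S(\mu))\le1/10$ at each iteration. This holds initially. When it holds,

$$e^{-0.2}W(\mu)\preceq W_S\preceq e^{0.2}W(\mu),\tag{4.10}$$

and Lemma 2.1(a) gives $\Gamma(W_S)\le2\Gamma$. By Theorem 4.1, each update in step 1.2 multiplies the error in the norm of $M$ by at most $7/8\le e^{-1/8}$. Thus Proposition 4.3 applies and completes the induction.

The method stops after $\lceil10\ell L\rceil$ iterations, with $\mu\le\varepsilon/(3n)$. At that point

$$X\bullet S\le n\mu,\qquad\|R_d\|_F\le3\sqrt n\,\mu,\qquad\|r_p\|\le\sqrt n\,\mu+\varepsilon/10,$$

so (1.2) holds.

Step 1.2 makes $24$ updates at every iteration but the last, where it makes $O(L)$. The total is $O(\ell L)$. Whenever $P$ is built, $\mu>\varepsilon/(3n)$ and $\kappa(S(\mu))\le9n^2/\mu$. By (4.10),

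$$\ln(2\kappa(W_S))=O(L),\qquad p(W_S)\le\min\{3p,\ 2+\log_2\kappa(W_S)\}=O(\min\{p,L\}).$$

A multiplication by $M_t$ or $M$ takes two products. Inserting these bounds in (4.6) gives (4.9). □

Even if $p$ is unrestricted, (4.9) is at most $\ell\,(2L)^{O(\ln2\Gamma)}$.

### 4.4. A lower bound

We consider deterministic algorithms that know $m$, $n$, $b$ and $C$, and learn about $\mathcal A$ only through products. Their other computations and their memory are unrestricted.

Let $a\ge1$ and $0<\theta\le1/(2a)$. Let $g\in\mathbb R^N$ be a unit vector, and let $H\in\mathcal S^N$ have its spectrum in

$$E=[-a\theta,a\theta]\cup[\tfrac12,1].$$

For $\tau\in\mathbb R$ and $v\in\mathbb R^N$ write

$$[\tau,v]=\begin{pmatrix}\tau&v^T\\v&0\end{pmatrix},\qquad J=\begin{pmatrix}0&0\\0&I_N\end{pmatrix}.$$

Take $m=N+2$ and $n=2N+2$. Write the dual variable as $y=-2(\tau_1,\tau_2,u)$, and define

$$\mathcal A^Ty=-\big([\tau_1,Hu]\oplus[\tau_2,u]\big),\qquad C=J\oplus(J-[0,g]),\qquad b=\tfrac12(1,\theta^2,0).\tag{4.11}$$

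Then $\frac12\|y\|\le\|\mathcal A^Ty\|_F\le\|y\|$. The dual problem amounts to minimizing $\|Hu\|^2+\theta^2\|u-g\|^2$. Its minimizer is $u^*=\theta^2(H^2+\theta^2I)^{-1}g$.

**Lemma 4.5.** *Problem (4.11) belongs to $\mathcal P(64a,54,12)$.*

*Proof.* Let $\beta_1=1$ and $\beta_2=\beta=(1-\mu)\theta^2+\mu$. Then $b_\mu=\frac12(1,\beta,0)$ and $\max\{\mu,\theta^2\}\le\beta\le1$. Put

$$v_1=(1-\mu)\beta H(H^2+\beta I)^{-1}g,\qquad v_2=-(1-\mu)H^2(H^2+\beta I)^{-1}g,$$

$$T=\bigoplus_{i=1}^2\begin{pmatrix}1&v_i^T\\0&I\end{pmatrix},\qquad D=\bigoplus_{i=1}^2\begin{pmatrix}\mu/\beta_i&0\\0&I\end{pmatrix}.$$

We have $\|v_i\|\le1$, so $\|T\|,\|T^{-1}\|\le2$. The path is

$$S(\mu)=TDT^T,\qquad X(\mu)=T^{-T}(\mu D^{-1})T^{-1}.$$

Indeed, the dual equation holds with $u=(1-\mu)\beta(H^2+\beta I)^{-1}g$, and the primal equation reduces to $Hv_1+\beta v_2=0$. The limit as $\mu\to0$ is a solution. Its blocks have norms $\beta_i(1+\|v_i\|^2)$ and $1+\|v_i\|^2$, which are at most $2$. Since also $\|C\|\le2$, assumption N holds.

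*The number of scales.* Each eigenvalue of $S(\mu)$ is within a factor $4$ of $1$, $\mu$ or $\mu/\beta$. So each eigenvalue of $W(\mu)$ is within a factor $16$ of one of six numbers. Hence $p_*\le6\cdot9=54$.

*The speed.* Let $\mathcal TZ=T^{-1}ZT^{-T}$, so that $W(\mu)=\mathcal T^TW_D\mathcal T$. On the $i$-th block,

$$\mathcal T[\tau,w]=[\tau-2v_i^Tw,\ w].\tag{4.12}$$

With a dot again denoting $\mu\,d/d\mu$, this gives

$$\|\dot S\|^2_{W(\mu)}=\sum_{i=1}^2\Big[\big(1-\dot\beta_i/\beta_i\big)^2+2\beta_i\|\dot v_i\|^2/\mu\Big].$$

Since $0\le\dot\beta\le\mu$, differentiation gives $\|\dot v_1\|\le\mu/\sqrt\beta$ and $\|\dot v_2\|\le2\mu/\beta$. The sum is therefore at most $2+10\mu/\beta\le12$. Also, $\mu\|I-C\|_{W(\mu)}\le\|X(\mu)\|\,\|I-C\|_F\le8$. Thus $\ell_*\le12$.

*The splitting constant.* By (4.12), $\mathcal T\mathcal A^T=\mathcal A^T\mathcal R$, where

$$\mathcal R(\tau_1,\tau_2,u)=(\tau_1-2v_1^THu,\ \tau_2-2v_2^Tu,\ u).$$

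Since $\|\mathcal T\|,\|\mathcal R^{-1}\|\le4$, Lemma 2.1(c) gives $\Gamma(W(\mu))\le16\,\Gamma(W_D)$.

The matrices $\mathcal AW_D\mathcal A^T$ and $\mathcal A\min(W_D,t)\mathcal A^T$ are diagonal in a common basis. Let $\lambda$ and $\lambda_t$ be corresponding eigenvalues. On the coordinate $\tau_i$ they are $w/4$ and $\min(w,t)/4$, with $w=(\beta_i/\mu)^2$. On an eigenvector of $H$ with eigenvalue $h$ they are

$$\lambda=\frac{h^2+\beta}{2\mu},\qquad\lambda_t=\frac{h^2\min(1/\mu,t)+\min(\beta/\mu,t)}2 .$$

If $h\ge1/2$, then $\lambda\le1/\mu$. If $|h|\le a\theta$, then $\lambda\le a^2\beta/\mu$. In every case $\min(\lambda,t)\le8a^2\lambda_t$. Since $\min(W_D,t)\preceq2(W_D{:}t)$, we obtain $\Gamma(W_D)\le4a$. □

**Lemma 4.6.** *Let $\theta=\varepsilon^{1/16}$, with $\varepsilon$ sufficiently small in terms of $a$. The component $u$ of any $\varepsilon$-solution of (4.11) satisfies*

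$$\|g-\theta^{-2}(H^2+\theta^2I)u\|\le8\sqrt n\,\varepsilon^{1/4}.$$

*Proof.* Let $\sigma=\mathrm{tr}X+\mathrm{tr}S$. Let $(X',y',S')$ be any feasible triplet with $\|X'\|,\|S'\|\le4$. Then $\|y-y'\|\le2(\mathrm{tr}S+4\sqrt n+\varepsilon)$, and (2.3) gives

$$X\bullet S'+X'\bullet S\le X'\bullet S'+\varepsilon(2\sigma+15n).\tag{4.13}$$

First take $X'=I\oplus\theta^2I$ and the dual point $(\tau_1,\tau_2,u)=(1,3,0)$. Here $X',S'\succeq\theta^2I$ and $X'\bullet S'\le n$. So (4.13) gives $\sigma\le2n/\theta^2$ for small $\varepsilon$.

Next take the solution found in Lemma 4.5. Then (4.13) gives $X^*\bullet S\le5n\varepsilon/\theta^2$. The second block of $X^*$ is $\theta^2zz^T$, with $z=(1,\,g-u^*)$. Thus the second diagonal block $S_2$ of $S$ satisfies $z^TS_2z\le5n\varepsilon/\theta^4$.

The matrix $S_2$ is within $\varepsilon$ of $J+[\tau_2,u-g]$, and the last $N$ entries of $(J+[\tau_2,u-g])z$ are $u-u^*$. For a unit vector $w$ supported on those entries, $w^TS_2w\le1+\varepsilon$. The Cauchy–Schwarz inequality for $S_2$ now gives

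$$\|u-u^*\|\le\sqrt{(1+\varepsilon)z^TS_2z}+\varepsilon\|z\|\le4\sqrt{n\varepsilon}/\theta^2 .$$

The vector in the statement equals $\theta^{-2}(H^2+\theta^2I)(u^*-u)$, and $\|H^2+\theta^2I\|\le2$. □

**Theorem 4.4.** *Fix $a\ge1$, let $\varepsilon$ be sufficiently small in terms of $a$, and set*

$$K=\Big\lfloor\frac a{400}\ln^2\frac1\varepsilon\Big\rfloor .$$

*No deterministic algorithm using at most $K$ products finds an $\varepsilon$-solution of every problem of $\mathcal P(64a,54,12)$ with $m=2K+6$ and $n=4K+10$.*

*Proof.* Suppose that such an algorithm exists. Take $\theta=\varepsilon^{1/16}$ and $N=2K+4$. Let $h_1,\dots,h_N\in E$ be the points of Lemma 6.2(a), and put

$$H_0=\mathrm{diag}(h_i),\qquad g=N^{-1/2}(1,\dots,1)^T .$$

We use the problems (4.11) with $H=UH_0U^T$, where $U$ is orthogonal and $Ug=g$. They share $b$ and $C$, and each product can be answered with one multiplication by $H$. We may thus assume that the algorithm submits exactly $K$ vectors to $H$. We count its output $u$ as vector number $K+1$.

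The space $\mathcal K_i(H)=\mathrm{span}\{g,\dots,H^{i-1}g\}$ has dimension $i$ for $i\le N$. We claim that, for each $j\le K+1$, there is a choice of $H$ for which the first $j$ vectors lie in $\mathcal K_{2j}(H)$.

This is trivial for $j=0$. Assume it for some $j\le K$, and let $z$ be the next vector. Choose an orthogonal $U$ that fixes $\mathcal K_{2j+1}(H)$ pointwise and satisfies $z\in U\mathcal K_{2j+2}(H)$. The matrix $H'=UHU^T$ agrees with $H$ on $\mathcal K_{2j}(H)$. So the first $j$ answers, and hence $z$, are unchanged when $H'$ replaces $H$. Since $\mathcal K_i(H')=U\mathcal K_i(H)$, the claim holds for $j+1$.

For the final $H$ we have $u=q(H)g$, with $q$ a polynomial of degree at most $2K+1$. The polynomial

$$R(h)=1-\theta^{-2}(h^2+\theta^2)q(h)$$

has degree less than $N$, and $R(\mathrm i\theta)=1$. By Lemmas 6.2(a) and 4.6,

$$\max_E|R|\le\sum_i|R(h_i)|\le N\|R(H)g\|\le\delta:=8N\sqrt n\,\varepsilon^{1/4}.$$

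Applying Lemma 6.2(b) on $[\frac12,1]$, with $x=4h-3$, gives $|R(h)|\le15^N\delta$ for complex $|h|\le1$.

Now consider $\varphi(\zeta)=R\big(a\theta(\zeta+\zeta^{-1})/2\big)$. It is bounded by $\delta$ on $|\zeta|=1$, and by $15^N\delta$ on $|\zeta|=1/(a\theta)$. It equals $1$ at $\zeta=\mathrm ie^s$, where $\sinh s=1/a$, so that $0<s\le1/a$. For small $\varepsilon$ this point lies between the two circles. Hadamard's three-circle theorem gives

$$\ln\frac1\delta\le\frac{N\ln15}{a\ln(1/(a\theta))}.$$

As $\varepsilon\to0$, we have $\ln(1/\delta)\sim\frac14\ln(1/\varepsilon)$ and $\ln(1/(a\theta))\sim\frac1{16}\ln(1/\varepsilon)$. Hence

$$N\ge(1-o(1))\frac a{64\ln15}\ln^2\frac1\varepsilon .$$

Since $64\ln15<174$, this contradicts $N\le4+\frac a{200}\ln^2(1/\varepsilon)$. □

**Corollary 4.2.** *Fix $\Gamma\ge64$, $p\ge54$ and $\ell\ge12$. On the problems of $\mathcal P(\Gamma,p,\ell)$ with $n\le1/\varepsilon$, the optimal worst-case number of products for a deterministic algorithm to find an $\varepsilon$-solution is $\Theta(\ln^2(1/\varepsilon))$ as $\varepsilon\to0$. The MF-IIP Method attains this order.*

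*Proof.* Combine Theorem 4.3 with Theorem 4.4 for $a=\Gamma/64$. □

The hard problem depends on $\varepsilon$, as it must, because $m$ products reveal any fixed $\mathcal A$. It is strictly complementary, but only by a margin of order $\varepsilon^{1/8}$.

## 5. Practical considerations

The basic operation is multiplication by $M_t$. Let $S=V\mathrm{diag}(s_1,\dots,s_n)V^T$ be a spectral decomposition, computed once per outer iteration. For any scalar function $f$,

$$f(W_S)Z=V\big(\Omega\circ(V^TZV)\big)V^T,\qquad\Omega_{ij}=f\Big(\frac1{s_is_j}\Big),$$

where $\circ$ is the entrywise product. Thus a multiplication by $M_t$ takes two products and four multiplications of $n\times n$ matrices.

The method therefore performs $O(n^3)$ further operations per product, on average. Apart from the data, it stores $O(n^2+m\ln(2\min\{p,L\}))$ numbers. It neither forms nor factorizes a matrix of order $m$, including $\mathcal A\mathcal A^T$, and it needs no estimate of the rank of a solution.

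The value $\ell=28n$ is always admissible, and $p$ is not an input. Knowledge of $\Gamma_*$ can also be avoided. For $j=1,2,\dots$, run the method with each of $\Gamma=1,2,4,\dots,2^j$. Abandon a run if it loses positive definiteness or exceeds $2^j\ell L^2$ products, and stop when an output passes the test (1.2). This only changes the constant $c$ in (4.9).

The constants in (4.6) are far too large for the procedure to be used as written, and we have not analyzed rounding errors. We do not know whether the factor $(2\Gamma)^{O(\ln2p)}$ can be replaced by a polynomial in $\Gamma$ and $p$. Theorem 4.4 shows that the dependence on $\Gamma$ is at least linear.

## 6. Appendix

We state the known results used above.

**Theorem 6.1** (Dikin, Stewart, Todd; see [17, 18]). *Let $A$ be a real matrix of full row rank. Then $\|(ADA^T)^{-1}AD\|$ is bounded over all positive definite diagonal matrices $D$.*

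**Theorem 6.2** (see [6]). *The image of a semialgebraic set under a semialgebraic map is semialgebraic, and the map has a semialgebraic right inverse on that image. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A real semialgebraic function on $(0,\bar\mu)$ is given, for small $\mu$, by a convergent series $\sum_{i\ge i_0}c_i\mu^{i/q}$, with integers $i_0$ and $q\ge1$.*

**Lemma 6.1** ([4, Chapter 6]). *The function $\mathrm{dist}(S,S')=\|\ln(S^{-1/2}S'S^{-1/2})\|_F$ is a metric on the positive definite matrices, invariant under congruence. It is at most the length $\int\|\frac{d}{d\tau}S(\tau)\|_{W_{S(\tau)}}\,d\tau$ of any smooth curve of positive definite matrices joining $S$ and $S'$.*

**Lemma 6.2.** *Let $R$ range over the polynomials of degree less than $N$.*

*(a) (Fekete) Every infinite compact set $E\subset\mathbb R$ contains distinct points $h_1,\dots,h_N$ such that $\max_E|R|\le\sum_i|R(h_i)|$ for all $R$.*

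*(b) (Bernstein) For every complex $x$, $|R(x)|\le(2|x|+1)^{N-1}\max_{[-1,1]}|R|$.*

In (a) one takes points that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are then bounded by $1$ on $E$.
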